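# A SHORT PROOF OF THE BOSE–MURRAY DUAL ATTAINMENT THEOREM FOR APPROXIMATE INVARIANT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant densities of a nonsingular transformation on a finite measure space can be approximated by minimizing a convex integral functional under finitely many moment constraints. Bose and Murray proved that the dual of a feasible problem of this kind is coercive on the range of the constraint operator and attains its supremum. They assume that the conjugate integrand is nonnegative, nondecreasing on $[0,\infty)$ and superlinear at $+\infty$, and that the moment test functions satisfy a sign condition.

This article derives their theorem directly from Fatou's lemma and the Bolzano–Weierstrass theorem. The proof needs no uniform estimate and makes no use of the convexity of the conjugate integrand. It also shows that the monotonicity assumption can be omitted.

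**Key words.** invariant density, moment constraint, entropy-like objective, dual attainment, coercivity, Fatou's lemma

**AMS subject classifications.** Primary 49N15; Secondary 28D05, 37M25, 90C25

## 1. Introduction.

Let $(X,\mathcal B,\mu)$ be a finite measure space and let $T:X\to X$ be nonsingular. Invariance of a density under $T$ amounts to infinitely many linear conditions. The method of Ding [7], as generalized by Bose and Murray [4], keeps finitely many of them and selects a solution by optimization:

$$
\begin{aligned}
&\text{Minimize } \Phi(f)=\int_X\phi(f)\,d\mu\\
&\text{Subject to } f\in L^p \text{ and } Mf=\mathbf b\in\mathbb R^{N+1}.
\end{aligned}\tag{$P_n$}
$$

Here $\phi$ is convex, $Mf$ is a vector of moments of $f$, and $n$ labels the stage of the approximation. Computations are carried out on a finite-dimensional dual problem, with objective $Q$, so one must ask: *does $Q$ have a maximizer?*

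The main result of [4], Theorem 3.3 there, answers this for feasible problems. It assumes that the conjugate $\phi^*$ is nonnegative, nondecreasing on $[0,\infty)$ and superlinear at $+\infty$, and it imposes a sign condition on the constraints. The conclusion is that $Q$ tends to $-\infty$ at infinity in $\mathrm{Range}(M)$ and attains its supremum. The proof of coercivity in [4] has four stages:

1. Compactness gives a uniform lower bound on the integrals of certain positive parts.
2. Hölder's inequality converts this into a uniform lower bound on the measures of superlevel sets.
3. Jensen's inequality and monotonicity then bound $Q$ on part of its domain.
4. Divergent sequences are divided into three cases, according to the behaviour of one multiplier.

Our purpose is to replace these stages by one inequality. We divide the relation $Q(\lambda)\ge c$ by $\|\lambda\|$ and apply Fatou's lemma along a divergent sequence. The result, (3.2) below, places an integral between $0$ and a coordinate of the limiting direction. That coordinate is therefore nonnegative, and the hypotheses then force the integral to be infinite. This proves the full theorem, without the monotonicity assumption (Theorem 3.1).

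Two other routes to dual attainment are well established. One is Fenchel duality under a constraint qualification. Borwein and Lewis [3] use a strictly positive feasible function, and Csiszár and Matúš [6] handle degenerate constraints through the faces of a cone of moments. This route rests on convex separation. The other route first examines the objective along each ray, and then uses convexity to pass from rays to arbitrary divergent sequences [12, Sections 8 and 27]. For the entropy objective this is done by Ambrozie [1, Proposition 5], developing an idea of Mead and Papanicolaou [9]. A parallel argument appears in utility maximization [8, Section 3.1], where absence of arbitrage plays the part of the sign condition. These arguments are the closest to ours. We need neither separation nor the passage from rays to sequences.

The tools we use are classical. Normalizing a divergent sequence is the basic device in the theory of asymptotic functions [2], [13, Chapter 3], which has also been applied to nonconvex integral objectives [10]. Our contribution is the observation that, when this is done under the integral sign, none of the estimates of [4] is required.

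Section 2 fixes notation and Section 3 contains the proof, followed by the resulting optimality conditions. Section 4 applies the argument to the objectives of [4] and to the open systems of [5].

## 2. Moment formulation of the invariant density problem.

### 2.1. The constraints.

Throughout, $\mu(X)<\infty$, $1\le p<\infty$ and $\frac1p+\frac1q=1$. Fix real-valued *moment test functions* $g_0=\mathbf 1,g_1,\dots,g_N\in L^q$ and put

$$
(Mf)_i=\int f\,g_i\,d\mu\quad(0\le i\le N),\qquad \mathbf b=(1,0,\dots,0).
$$

In the dynamical setting $g_i=h_i\circ T-h_i$ for $i\ge1$, with $h_i$ bounded, so every invariant probability density in $L^p$ satisfies $Mf=\mathbf b$. The proofs do not use this special form.

As in [4], a function $f\in L^p$ is *feasible* if $Mf=\mathbf b$, and $(P_n)$ is *feasible* if such a function exists. In that case $\mu(X)>0$ and $\mathbf b\in\mathrm{Range}(M)$, so

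$$
\mathrm{Range}(M)=\mathrm{span}\{\mathbf b\}\oplus\hat\Lambda,\qquad
\hat\Lambda=\{\lambda\in\mathrm{Range}(M):\langle\lambda,\mathbf b\rangle=0\}.
\tag{2.1}
$$

The inner product and norm on $\mathbb R^{N+1}$ are Euclidean.

### 2.2. The objective.

Let $\phi:\mathbb R\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Its conjugate

$$
\phi^*(s)=\sup_{t\in\mathbb R}\{st-\phi(t)\}
$$

is a supremum of affine functions, hence lower semicontinuous. It may take the value $+\infty$. Both $\phi$ and $\phi^*$ have affine minorants, so $\int\phi(u)\,d\mu$ and $\int\phi^*(u)\,d\mu$ are defined in $(-\infty,\infty]$ for all $u\in L^1$. See [11] for background on such functionals.

## 3. Main results.

### 3.1. The dual problem.

For $\lambda\in\mathbb R^{N+1}$ write $M^*\lambda=\sum_{i=0}^N\lambda_i g_i$. For each $x\in X$, the number $[M^*\lambda](x)$ depends continuously on $\lambda$. The dual of $(P_n)$ is

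$$
\begin{aligned}
&\text{Maximize } Q(\lambda)=\langle\lambda,\mathbf b\rangle-\int\phi^*(M^*\lambda)\,d\mu\\
&\text{Subject to } \lambda\in\mathbb R^{N+1}.
\end{aligned}\tag{$D_n$}
$$

The functional $Q$ takes values in $[-\infty,\infty)$. It is finite at $s\mathbf b$ when $s$ is the slope of an affine minorant of $\phi$.

Since $\langle z,Mf\rangle=\int f\,M^*z\,d\mu$, a vector $z$ is orthogonal to $\mathrm{Range}(M)$ if and only if $M^*z=0$ almost everywhere (take $f=\operatorname{sign}M^*z$). When $(P_n)$ is feasible, such a $z$ is also orthogonal to $\mathbf b$. Then $Q(\lambda+z)=Q(\lambda)$ for all $\lambda$, and so

$$
\sup_{\mathbb R^{N+1}}Q=\sup_{\mathrm{Range}(M)}Q.
\tag{3.1}
$$

### 3.2. Dual attainment.

THEOREM 3.1. *Let $(P_n)$ be feasible, and suppose that*

1. *$\phi^*\ge0$;*
2. *$\phi^*(s)/s\to\infty$ as $s\to+\infty$;*
3. *$\mu\{M^*\hat\lambda>0\}>0$ for each nonzero $\hat\lambda\in\hat\Lambda$.*

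*Then $Q(\lambda)\to-\infty$ as $\|\lambda\|\to\infty$ in $\mathrm{Range}(M)$, and $(D_n)$ has a maximizer.*

*Proof.* We show that for each $c\in\mathbb R$ the set $S_c=\{\lambda\in\mathrm{Range}(M):Q(\lambda)\ge c\}$ is compact.

Suppose $S_c$ is unbounded. By the Bolzano–Weierstrass theorem there are $\lambda^k\in S_c$ such that $r_k=\|\lambda^k\|\to\infty$ and $\lambda^k/r_k$ converges to a unit vector $\theta\in\mathrm{Range}(M)$. Write $\theta=\alpha\mathbf b+\hat\theta$ as in (2.1). Hypothesis (1), Fatou's lemma and $Q(\lambda^k)\ge c$ give

$$
0\;\le\;\int\liminf_{k\to\infty}\frac{\phi^*(M^*\lambda^k)}{r_k}\,d\mu
\;\le\;\lim_{k\to\infty}\frac{\langle\lambda^k,\mathbf b\rangle-c}{r_k}\;=\;\alpha .
\tag{3.2}
$$

Thus $\alpha\ge0$, and so $M^*\theta=\alpha+M^*\hat\theta$ is positive on a set $E$ of positive measure. Indeed, this follows from (3) if $\hat\theta\ne0$, and otherwise $\alpha=1$. At each point of $E$ we have $M^*\lambda^k/r_k\to M^*\theta>0$. Hence $M^*\lambda^k\to+\infty$ there and, by (2),

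$$
\frac{\phi^*(M^*\lambda^k)}{r_k}
=\frac{\phi^*(M^*\lambda^k)}{M^*\lambda^k}\cdot\frac{M^*\lambda^k}{r_k}\longrightarrow\infty .
$$

The integral in (3.2) is therefore infinite, a contradiction. So every $S_c$ is bounded, which is the first assertion.

If $\lambda^k\in S_c$ and $\lambda^k\to\lambda$, then lower semicontinuity of $\phi^*$ and Fatou's lemma give

$$
\int\phi^*(M^*\lambda)\,d\mu\le\liminf_{k\to\infty}\int\phi^*(M^*\lambda^k)\,d\mu\le\langle\lambda,\mathbf b\rangle-c,
$$

so $S_c$ is closed. The compact sets $S_c$ with $c<\sup Q$ are nested, and they are nonempty by (3.1). They have a common point, and that point maximizes $Q$. □

*Note.* Hypothesis (3) is written $[M^*\hat\lambda]^+\ne0$ in [4], and feasibility is assumed there through Lemma 3.1. Thus Theorem 3.1 is [4, Theorem 3.3] with the monotonicity of $\phi^*$ removed from the hypotheses. Example 3.4 of [4] shows that (3) cannot be removed in general.

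### 3.3. Optimality conditions.

A dual maximizer yields the solution of $(P_n)$ in the usual way [3], [4, Theorem 3.6]. We include the standard argument for completeness. It plays no part in the proof of Theorem 3.1.

PROPOSITION 3.2. *Suppose that the $g_i$ are bounded and that $\phi^*$ is finite and $C^1$ on $\mathbb R$. Put $f_\lambda=[\phi^*]'(M^*\lambda)$. Then $\lambda$ maximizes $Q$ if and only if $Mf_\lambda=\mathbf b$. In that case $f_\lambda$ solves $(P_n)$ and $\Phi(f_\lambda)=Q(\lambda)$.*

*Proof.* The functions $f_\lambda$ are uniformly bounded as $\lambda$ ranges over a bounded set. We may therefore differentiate under the integral to obtain $\nabla Q(\lambda)=\mathbf b-Mf_\lambda$. This vanishes at any maximizer.

Conversely, suppose $Mf_\lambda=\mathbf b$. Integrating $\phi(f)\ge f\,M^*\lambda'-\phi^*(M^*\lambda')$ gives

$$
\Phi(f)\ge Q(\lambda')\qquad\text{for all feasible } f \text{ and all }\lambda'\in\mathbb R^{N+1}.
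\tag{3.3}
$$

A proper, convex, lower semicontinuous function equals its biconjugate [12, Theorem 12.2], so $\phi(t)=\sup_\sigma\{t\sigma-\phi^*(\sigma)\}$. When $t=[\phi^*]'(s)$, the concave function in braces is stationary, and hence maximal, at $\sigma=s$. Therefore

$$
\phi(f_\lambda)=f_\lambda\,M^*\lambda-\phi^*(M^*\lambda).
$$

Integration gives $\Phi(f_\lambda)=Q(\lambda)$. By (3.3), both $f_\lambda$ and $\lambda$ are optimal. □

## 4. Applications.

### 4.1. The 'Entropy' and positive 'Energy' methods.

Let $\phi(t)$ be $t\log t$ or $\frac12t^2$ for $t\ge0$, and $+\infty$ for $t<0$. The conjugates are $e^{s-1}$ and $\frac12(s^+)^2$. Both are $C^1$ and satisfy (1) and (2).

As observed in [4] for a polynomial basis, (3) holds whenever some feasible $f$ is positive almost everywhere. Indeed, let $\hat\lambda\in\hat\Lambda$ satisfy $M^*\hat\lambda\le0$ almost everywhere. Since $\int f\,M^*\hat\lambda\,d\mu=\langle\hat\lambda,\mathbf b\rangle=0$, we get $M^*\hat\lambda=0$ almost everywhere. So $\hat\lambda$ lies in both $\mathrm{Range}(M)$ and its orthogonal complement, and $\hat\lambda=0$.

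For a feasible problem with bounded test functions satisfying (3), Theorem 3.1 supplies a dual maximizer $\lambda$. By Proposition 3.2, $(P_n)$ is then solved by $\exp(M^*\lambda-1)$ or $[M^*\lambda]^+$, respectively.

### 4.2. The 'Energy' method without a sign constraint.

When $\phi(t)=\frac12t^2$ on all of $\mathbb R$, dual attainment holds for every feasible problem, whether or not (3) is satisfied. This is shown in [4, Section 4.1] by a separate argument with quadratic forms.

The proof of Theorem 3.1 covers this case too. Now $\phi^*(s)/|s|\to\infty$ as $|s|\to\infty$, so the integrand in (3.2) is infinite on the larger set $\{M^*\theta\ne0\}$. That set has positive measure because $\theta$ is a nonzero vector of $\mathrm{Range}(M)$.

### 4.3. Conditionally invariant densities.

In the maximum entropy method for open systems [5], $g_0$ is the indicator of a subset of $X$, and the constraint is $Mf=\beta\mathbf b$ with $\beta>0$. The sufficiency of (3) for dual attainment is obtained in [5, Theorem 2(b)] by referring to a modification of the proof in [4].

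Our proof applies to any feasible problem with $g_0\ge0$ and constraint $Mf=\beta\mathbf b$, $\beta>0$, under hypotheses (1)–(3). The linear term of $Q$ becomes $\beta\langle\lambda,\mathbf b\rangle$ and the right side of (3.2) becomes $\beta\alpha$, so again $\alpha\ge0$. If $\hat\theta\ne0$, then $M^*\theta=\alpha g_0+M^*\hat\theta\ge M^*\hat\theta$ and (3) applies. Otherwise $M^*\theta=g_0$, which is positive on a set of positive measure by feasibility. The rest of the proof is unchanged.

## REFERENCES

[1] C.-G. Ambrozie, *Multivariate truncated moments problems and maximum entropy*, arXiv:1111.7123.

[2] A. Auslender and M. Teboulle, *Asymptotic Cones and Functions in Optimization and Variational Inequalities*, Springer, 2003.

[3] J. M. Borwein and A. S. Lewis, *Duality relationships for entropy-like minimization problems*, SIAM J. Control Optim., 29 (1991), pp. 325–338.

[4] C. J. Bose and R. Murray, *Duality and the computation of approximate invariant densities for nonsingular transformations*, SIAM J. Optim., 18 (2007), pp. 691–709.

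[5] C. Bose and R. Murray, *Numerical approximation of conditionally invariant measures via maximum entropy*, arXiv:1211.0068.

[6] I. Csiszár and F. Matúš, *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika, 48 (2012), pp. 637–689; arXiv:1202.0666.

[7] J. Ding, *A maximum entropy method for solving Frobenius–Perron operator equations*, Appl. Math. Comput., 93 (1998), pp. 155–168.

[8] H. Föllmer and A. Schied, *Stochastic Finance: An Introduction in Discrete Time*, 2nd ed., de Gruyter, 2004.

[9] L. R. Mead and N. Papanicolaou, *Maximum entropy in the problem of moments*, J. Math. Phys., 25 (1984), pp. 2404–2417.

[10] T. Pennanen, A.-P. Perkkiö, and M. Rásonyi, *Existence of solutions in non-convex dynamic programming and optimal investment*, Math. Financ. Econ., 11 (2017), pp. 173–188.

[11] R. T. Rockafellar, *Integrals which are convex functionals*, Pacific J. Math., 24 (1968), pp. 525–539.

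[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.
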